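# How Noisy Should Added Data Be? The Worst-Case Monte Carlo Variance of Data Augmented Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Data Augmented Regression (DAR) regularizes a fit by appending $N$ simulated observations of total weight $\lambda$, so the fit depends on the random seed. We ask how large this dependence can be when nothing is assumed about the size of the model, and how the simulated responses should be drawn to limit it. We consider least squares over convex classes of functions with values in an interval of length $R$. The worst-case variance of the fitted values is at most, and asymptotically equal to, $\lambda K(P)/(4N)$, where $K(P)$ is the best constant in a Hardy inequality for the response distribution $P$. The uniform distribution on the interval is the unique optimum and gives $\lambda R^2/(\pi^2N)$. Replacing the simulated responses by their mean, a standard variance reduction, slows the worst-case rate to exactly $N^{-1/2}$. With uniform responses, we also bound the full Monte Carlo error, at observed and new points, by the degrees of freedom spent on the simulated data.

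## 1. Introduction

Given observations $\{\mathbf x_i,y_i\}_{i=1}^n$ and a model class $\mathcal M$, Hooker and Rosset (2012) propose to regularize the predictions of a model in place of its parameters. For squared error, a generative distribution $\mu$ and a base response distribution $P$, their criterion is

$$\Psi(f)=\sum_{i=1}^n(y_i-f(\mathbf x_i))^2+\lambda\iint (y-f(\mathbf x))^2\,dP(y)\,d\mu(\mathbf x).\tag{1}$$

DAR draws independent $\tilde{\mathbf x}_j\sim\mu$ and $\tilde y_j\sim P$ and minimizes instead

$$L(f)=\sum_{i=1}^n(y_i-f(\mathbf x_i))^2+w\sum_{j=1}^N(\tilde y_j-f(\tilde{\mathbf x}_j))^2,\qquad w=\lambda/N.\tag{2}$$

They show that the resulting Monte Carlo variance is of order $1/N$ for a fixed smooth parametric model, and they treat nearest neighbors separately.

This paper asks what can be guaranteed for all bounded convex models at once, and which $P$ gives the best guarantee. There are two reasons to ask:

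1. DAR is meant for flexible models, whose dimension may exceed any affordable $N$. Fixed-model asymptotics do not tell us whether two users with different seeds will then obtain similar fits.
2. The minimizer of (1) depends on $P$ only through its mean, so the rest of $P$ is free to be designed. Hooker and Rosset take a Gaussian by default, and note that substituting the mean for the sampled response reduces variance. That is correct asymptotically for a fixed smooth model. In the worst case we find the opposite.

We make three contributions:

- An exact asymptotic formula for the worst-case variance under every $P$ with a finite second moment. It is also an upper bound for every $N$, and it is minimized by uniform responses (Section 4.1).
- A proof that noiseless responses, or any responses whose support has a gap, have worst-case variance of exact order $N^{-1/2}$, and that random weights restore $1/N$ for noiseless responses (Sections 3 and 4.2).
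- A finite-sample bound on the distance to the minimizer of (1), including at new points drawn from $\mu$ (Section 4.3).

The closest work on the size of the augmenting set concerns catalytic priors, a Bayesian counterpart of DAR (Huang et al., 2020). Huang et al. (2022) recommend at least four synthetic points per parameter. Li and Huang (2024) analyze stability in generalized linear models with well-conditioned sub-Gaussian synthetic features, again with $N$ growing with the dimension. For a fixed design, it is standard to control a fit through concentration of the response noise (Chatterjee, 2014; Kharel et al., 2026). Our difficulty is the randomness of the $\tilde{\mathbf x}_j$, in which the fit has no smoothness. Kur et al. (2023) bound the integrated variance of convex least squares under a random design, using entropy and isometry conditions or isoperimetry of the features. We need none of these, because suitable noise in the responses also controls the variance due to the features.

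## 2. The Worst-Case Framework

Section 2.1 defines the worst case and Section 2.2 records two classical properties of least squares. Section 2.3 gives the variance inequality through which we combine them.

### 2.1. Bounded Convex Regression

Fix $\lambda>0$, an interval $[a,b]$ of length $R>0$, and a distribution $P$ on $\mathbb R$ with finite second moment. A *problem* consists of a feature space, a distribution $\mu$ on it, observed data, and a nonempty convex set $\mathcal M$ of measurable functions with values in $[a,b]$ whose restriction to every finite set is closed. Examples are the constrained LASSO with bounded features, convex aggregation of bounded predictors, and bounded monotone, convex or Lipschitz regression in any dimension.

Let $\hat f$ minimize (2) over $\mathcal M$. Its values at the $n+N$ points form a weighted Euclidean projection onto a compact convex set, so they are unique. Write $\hat{\mathbf y}=(\hat f(\mathbf x_i))_{i\le n}$ and $\tilde{\mathbf f}=(\hat f(\tilde{\mathbf x}_j))_{j\le N}$. We take fits and minimum values to be measurable in the augmenting set, as they are in all our examples. The observed data are fixed throughout. Define

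$$V_N(P)=\sup\operatorname{var}(\mathbf c^T\hat{\mathbf y}),$$

where the supremum is over all problems, of any size $n$, and all unit vectors $\mathbf c$.

### 2.2. Two Properties of the Fit

First, change the augmenting responses and write $\Delta$ for the resulting differences. Adding the first-order optimality inequalities of the two fits gives

$$\|\Delta\hat{\mathbf y}\|^2+w\|\Delta\tilde{\mathbf f}\|^2\le w\,\Delta\tilde{\mathbf y}^T\Delta\tilde{\mathbf f}.\tag{3}$$

Hence $\hat{\mathbf y}$ is $\sqrt w/2$-Lipschitz in $\tilde{\mathbf y}$. Also, both $\tilde{\mathbf f}$ and $\tilde{\mathbf y}-\tilde{\mathbf f}$ are 1-Lipschitz, and $\tilde f_j$ is nondecreasing in $\tilde y_j$.

Second, let $\hat f_{-j}$ minimize (2) with the $j$th augmenting term deleted and the other weights unchanged. Put $u_j=\hat f_{-j}(\tilde{\mathbf x}_j)\in[a,b]$. Then

$$\tilde y_j=u_j\quad\Longrightarrow\quad \hat f_{-j}\text{ minimizes }L,\tag{4}$$

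because $\hat f_{-j}$ also makes the deleted term zero. This is the leave-one-out lemma of Craven and Wahba (1979).

Thus, wherever a point lies, some response in $[a,b]$ switches it off. We can move a point by sliding its response to that value, relocating it with the corresponding response at its new position, and sliding the response again. Only the slides alter $\hat{\mathbf y}$, and (3) controls them.

### 2.3. Anchored Statistics

Let $p$ be the density of the absolutely continuous part of $P$. Define $K(P)$ to be the least $K$ such that

$$\int\psi^2\,dP\le K\int(\psi')^2p\,dy\tag{5}$$

for every Lipschitz $\psi:\mathbb R\to\mathbb R$ having a zero in $[a,b]$. Set $K(P)=\infty$ if there is no such $K$. Splitting $\psi$ at its zero shows that $K(P)=\max(K^+,K^-)$. Here $K^+$ is the best constant for functions vanishing on $(-\infty,a]$, and $K^-$ is the best constant for functions vanishing on $[b,\infty)$.

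Call a statistic $g$ of the augmenting set *anchored* if, for each $j$, there is a statistic $g_j$ not involving $(\tilde{\mathbf x}_j,\tilde y_j)$ with the following property: whatever $\tilde{\mathbf x}_j$ and the other pairs are, $g=g_j$ for some value of $\tilde y_j$ in $[a,b]$.

**Lemma 2.1.** *Suppose $K=K(P)<\infty$. Let $g$ be bounded, anchored, and $\ell$-Lipschitz in $\tilde{\mathbf y}$ for every value of the features. Then*

$$\operatorname{var}(g)\le\sum_jE(g-g_j)^2\le K\ell^2,\qquad \Pr\big(|g-Eg|>t\ell\sqrt K\big)\le4e^{-t}.$$

*Proof.* The first inequality is that of Efron and Stein, which holds for any square integrable $g_j$ not involving the $j$th pair (Boucheron et al., 2013, Theorem 3.1).

Let $\mathcal Z$ be a Lebesgue null set carrying the singular part of $P$. Put $D_jg=\partial g/\partial\tilde y_j$ where this exists and $\tilde y_j\notin\mathcal Z$, and $D_jg=0$ otherwise. Applying (5) to $g-g_j$ as a function of $\tilde y_j$ alone gives

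$$E(g-g_j)^2\le K\,E(D_jg)^2.$$

Now condition on the features, on which responses lie in $\mathcal Z$, and on their values. The remaining responses have a joint density, so Rademacher's theorem gives $\sum_j(D_jg)^2\le\ell^2$ almost surely. This proves the second inequality.

For the tail we use the iteration of Aida and Stroock (1994). The statistic $e^{sg/2}$ is also anchored. The preceding argument therefore shows that $M(s)=Ee^{s(g-Eg)}$ satisfies

$$M(s)-M(s/2)^2\le \tfrac14K\ell^2s^2M(s).$$

Iterating from $s=\pm(K\ell^2)^{-1/2}$, and using $M(2^{-k}s)^{2^k}\to1$, gives

$$M(s)\le\prod_{k\ge0}(1-4^{-k-1})^{-2^k}\le e^{2/3}<2.$$

Markov's inequality completes the proof. $\square$

## 3. Examples

We first show what happens when the responses cannot slide. In every example the feature space is $[0,1]\cup\{2\}$, the distribution $\mu$ is uniform on $[0,1]$, and there is one observation, at $\mathbf x_1=2$. The augmenting features are then almost surely distinct. Translating or reflecting the responses, the interval and the class together changes no variance, so we take $a=0$.

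### 3.1. A Budget Constraint

Say that $P$ has a *gap* if $P((s,t))=0$ for some $s<t$ satisfying one of the following:

- $s\ge a$ and $P([t,\infty))>0$;
- $t\le b$ and $P((-\infty,s])>0$.

Every $P$ that misses an open subinterval of $[a,b]$ has a gap. This includes point masses and Bernoulli distributions.

**Proposition 3.1.** *If $P$ has a gap, then $\liminf\sqrt N\,V_N(P)>0$.*

*Proof.* By reflection, assume $0\le s<t$ and $q=P([t,\infty))>0$. Set

$$A=[0,\tfrac12],\quad \epsilon=\min\{R,(t-s)/2\},\quad B=Nq/2,\quad \gamma^2=\epsilon\sqrt N/(wt),\quad y_1=0.$$

Let $\mathcal M$ consist of the functions with finite support in $A\cup\{\mathbf x_1\}$ such that

$$0\le f\le\epsilon,\qquad\sum_{\mathbf x\in A}f(\mathbf x)\le\epsilon B+\gamma f(\mathbf x_1).$$

The Karush–Kuhn–Tucker conditions give a $\tau\ge0$, equal to zero unless the budget constraint binds, for which

$$\hat f(\mathbf x_1)=\min(\epsilon,w\gamma\tau),\qquad \hat f(\tilde{\mathbf x}_j)=\min\{\epsilon,(\tilde y_j-\tau)_+\}\quad(\tilde{\mathbf x}_j\in A).$$

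Let $T\sim\mathrm{Bin}(N,q/2)$ count the points in $A$ with $\tilde y_j\ge t$.

If $T<B$, then $\tau\le s$. Otherwise the constraint would bind although at most $\epsilon T<\epsilon B$ is spent.

If $T>B+\sqrt N$, then $\tau>t-\epsilon$. Otherwise all $T$ points would receive $\epsilon$, which forces $\epsilon T\le\epsilon B+w\gamma^2t=\epsilon(B+\sqrt N)$.

Both events have positive limiting probability. Since $w\gamma\to0$, for large $N$ we have $\hat f(\mathbf x_1)\le w\gamma s$ on the first and $\hat f(\mathbf x_1)\ge w\gamma(s+\epsilon)$ on the second. The variance is therefore at least a constant times $(w\gamma\epsilon)^2=\lambda\epsilon^3/(t\sqrt N)$. $\square$

This model is a box-constrained LASSO with one indicator for each location. It can be made finite dimensional by using $2N^3$ equal cells in place of points, since two augmenting points share a cell with probability at most $1/N$. The jump of a Lagrange multiplier across a gap is familiar from multisecretary problems (see Chen and Wang, 2025).

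### 3.2. A Single Problem

The preceding class depends on $N$. Nearly the same rate occurs for one fixed class.

**Proposition 3.2.** *Let $P$ be a point mass at $m$ and let $\eta_N\to0$. There is a single problem for which $\operatorname{var}\hat f(\mathbf x_1)\ge\eta_NN^{-1/2}$ for infinitely many $N$.*

*Proof.* By reflection assume $m>0$. Put $\epsilon=\min(R,m/2)$ and $y_1=0$, and take disjoint sets $A_k\subset[0,1]$ of measure $2^{-k}$, $k\geq1$. For a sequence $N_k$ set $B_k=2^{-k}N_k$, $w_k=\lambda/N_k$ and $\gamma_k^2=\sqrt{B_k}/w_k$. Let $N_k$ grow so quickly that

$$B_{k+1}\ge N_k,\qquad m\gamma_k\le\epsilon\gamma_{k+1}/2,\qquad w_k\gamma_k\le1,\qquad\eta_{N_k}\le2^{-k}.$$

Let $\mathcal M$ consist of the finitely supported $f$ with $0\le f\le\epsilon$ and

$$f(\mathbf x_1)\ge\sum_k\gamma_k^{-1}\Big(\sum_{\mathbf x\in A_k}f(\mathbf x)-\epsilon B_k\Big)_+.$$

At the optimum, $e=\hat f(\mathbf x_1)$ equals the right side. Take $N=N_k$, so that no block $l>k$ exceeds its budget, and let $T$ count the points in $A_k$.

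Suppose $T\le B_k$. If $e>0$, some block $l<k$ exceeds its budget. Lowering one positive value in that block by a small $\delta$, and $e$ by $\delta/\gamma_l$, cannot reduce $L$. Hence $e\le w_km\gamma_l\le\epsilon w_k\gamma_k/2$.

Suppose $T\ge B_k+\sqrt{B_k}$. We claim that $e\ge\epsilon w_k\gamma_k$. This is clear if $e=\epsilon$. If all $T$ points receive $\epsilon$, then $e\ge\epsilon\sqrt{B_k}/\gamma_k=\epsilon w_k\gamma_k$. In the remaining case we can raise one of these values by $\delta$ and $e$ by $\delta/\gamma_k$. Optimality then gives $e\ge w_k\gamma_k(m-\epsilon)\ge\epsilon w_k\gamma_k$.

Both events have positive limiting probability. For large $k$ the variance is thus at least a constant times $(w_k\gamma_k)^2=\lambda2^{-k/2}N_k^{-1/2}$, which suffices. $\square$

### 3.3. Limits of a Model-Free Guarantee

Convexity cannot be dropped. Let $P$ be continuous and $y_1=R/2$, and let $\mathcal M$ contain only $f=R\,1_{[0,1/2]}$ and $R-f$. By symmetry each is selected with probability $1/2$, so the variance is $R^2/4$ for every $N$. In particular, our results do not cover trees.

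Nor is there a model-free bound on the bias that vanishes as $N$ grows. Let $\mathcal M$ contain the functions into $[0,R]$ that are constant except at finitely many points of $[0,1]$. If $y_1$ and the support of $P$ lie in $[0,R]$, DAR interpolates and returns $\hat f(\mathbf x_1)=y_1$. The minimizer of (1) instead shrinks $y_1$ toward the mean of $P$. We return to this in Section 4.3.

## 4. The Variance Due to Added Data

### 4.1. Noisy Responses

**Theorem 4.1.** *For every $P$ and $N$,*

$$V_N(P)\le\frac{\lambda K(P)}{4N},\qquad\text{and}\qquad\lim_{N\to\infty}N\,V_N(P)=\frac{\lambda K(P)}4,$$

*whether $K(P)$ is finite or infinite.*

*Proof.* By (4), $\mathbf c^T\hat{\mathbf y}$ is anchored, with $g_j$ its leave-one-out value. By (3), it is $\sqrt w/2$-Lipschitz. Lemma 2.1 gives the upper bound. The matching lower bound is proved in Appendix A. $\square$

Choosing the responses is now a one-dimensional variational problem.

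**Theorem 4.2.** *$K(P)\ge4R^2/\pi^2$, with equality if and only if $P$ is uniform on $[a,b]$. For that distribution, $V_N(P)\le\lambda R^2/(\pi^2N)$.*

*Proof.* Rescale to $[a,b]=[0,1]$. For uniform $P$, Wirtinger's inequality on each side of the zero of $\psi$ gives $K\le4/\pi^2$.

For general $P$, let $\psi_1=\sin(\pi y/2)$ and $\psi_2=\cos(\pi y/2)$ on $[0,1]$, extended continuously by constants outside it. Each has a zero in $[0,1]$, so

$$1=\int(\psi_1^2+\psi_2^2)\,dP\le K\,\frac{\pi^2}4\int_0^1p\,dy\le K\,\frac{\pi^2}4.$$

Suppose $K=4/\pi^2$. Then $\int_0^1p=1$, and $\psi_1$ gives equality in (5). Perturbing $\psi_1$ by multiples of $\int_0^y\phi$, for bounded $\phi$, yields

$$K\psi_1'(t)p(t)=\int_t^1\psi_1p\,dy\quad\text{for almost every }t\in(0,1).$$

Since $\psi_1'>0$ on $(0,1)$, the density has a continuous, and hence continuously differentiable, version there. Differentiating and using $K\psi_1''=-\psi_1$ gives $p'=0$. $\square$

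**Remark 1:** With uniform responses, Lemma 2.1 and a union bound show that, with probability at least $1-\delta$,

$$\max_i|\hat y_i-E\hat y_i|\le\frac R\pi\sqrt{\frac\lambda N}\,\log\frac{4n}\delta.$$

So $N$ can be chosen for reproducibility before the model or $\mu$ is specified.

**Remark 2:** The penalty may prescribe a mean $m\in[a,b]$ other than the midpoint. Put $r=\max(m-a,b-m)$. Linear test functions show that every $P$ with mean $m$ has $K(P)\ge r^2$. The uniform distribution on $[m-r,m+r]$ has $K\le16r^2/\pi^2$, and so is within a factor $1.63$ of optimal.

**Remark 3:** Muckenhoupt (1972) proved that $H\le K^+\le4H$, where $H=\sup_{t>a}P([t,\infty))\int_a^tdy/p(y)$, and symmetrically for $K^-$. For $P=N(m,\sigma^2)$, with $m$ and $r$ as above, this gives

$$K(P)\asymp\frac{\sigma^2\,e^{r^2/(2\sigma^2)}}{1+r/\sigma}$$

up to absolute constants. The Gaussian default therefore attains the $1/N$ rate, but its constant is very large when $\sigma$ is small relative to the range.

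### 4.2. Noiseless Responses

Set $\omega(y)=\max_{u,v\in[a,b]}\{(y-u)^2-(y-v)^2\}$ and $\bar\omega^2=\int\omega^2dP$.

**Theorem 4.3.** *For every $P$ and $N$, $V_N(P)\le\lambda\bar\omega/(4\sqrt N)$. If $P$ has a gap, in particular if it is a point mass, then $V_N(P)\asymp N^{-1/2}$ as $N\to\infty$.*

*Proof.* Let $g=\mathbf c^T\hat{\mathbf y}$ and

$$\Phi(t)=\min_{f\in\mathcal M}\Big\{L(f)-2t\sum_ic_if(\mathbf x_i)\Big\}.$$

Optimality of $\hat f$ gives $L(f)\ge L(\hat f)+\sum_i(f(\mathbf x_i)-\hat y_i)^2$. Consequently

$$-t^2\le\Phi(t)-\Phi(0)+2tg\le0.$$

For $t>0$, the statistic $G=\{\Phi(-t)-\Phi(t)\}/(4t)$ therefore satisfies $|G-g|\le t/4$.

Deleting point $j$ lowers each of $\Phi(\pm t)$ by an amount between the minimum and the maximum of $w(\tilde y_j-u)^2$ over $u\in[a,b]$. It thus changes $G$ by at most $w\,\omega(\tilde y_j)/(4t)$. By the Efron–Stein inequality,

$$\operatorname{sd}(g)\le\frac t4+\frac{\lambda\bar\omega}{4t\sqrt N}.$$

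Take $t^2=\lambda\bar\omega/\sqrt N$. The lower bound is Proposition 3.1. $\square$

A point can also be switched off by sliding its weight to zero. This offers a remedy when noiseless responses are preferred.

**Proposition 4.4.** *Let $\tilde y_j=m(\tilde{\mathbf x}_j)$ for a base model $m$ with $|m-f|\le r$ for all $f\in\mathcal M$. Give point $j$ weight $wZ_j^2$, with independent standard Gaussian $Z_j$. Then $\operatorname{var}(\mathbf c^T\hat{\mathbf y})\le\lambda r^2/N$ for every unit $\mathbf c$.*

*Proof.* Compare two vectors $\mathbf Z,\mathbf Z'$, with augmenting residuals $e_j,e_j'$. Adding the optimality inequalities gives

$$\begin{aligned}\|\Delta\hat{\mathbf y}\|^2&\le w\sum_j(Z_j^2e_j-Z_j'^2e_j')(e_j'-e_j)\\&=w\sum_j\{(Z_j-Z_j')^2e_je_j'-(Z_je_j-Z_j'e_j')^2\}\le wr^2\|\Delta\mathbf Z\|^2.\end{aligned}$$

The statistic is anchored at $Z_j=0$. Apply Lemma 2.1 with $Z_j$ in the role of $\tilde y_j$ and $\{0\}$ in the role of $[a,b]$. Here (5) holds with $K=1$, by the Gaussian Poincaré inequality applied to the odd extension of each half of $\psi$. $\square$

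Random weights on simulated prior data also appear in the posterior bootstrap (Fong et al., 2019), and the proposition is akin to the Poincaré inequality for the Dirichlet process (Stannat, 2000).

### 4.3. Bias and Extrapolation

Section 3.3 shows that the distance to the exact solution must depend on the model. One quantity suffices. Let $\hat f^+$ be the fit with one further augmenting point of weight $w$, and define

$$\mathrm{df}=\sum_{j=1}^{N+1}E\,\frac{\partial\hat f^+(\tilde{\mathbf x}_j)}{\partial\tilde y_j}.$$

This is the usual expected divergence (Meyer and Woodroofe, 2000), restricted to the augmenting set. The Jacobian has norm at most one, so df never exceeds the dimension of $\mathcal M$. Constraints can make it much smaller.

**Theorem 4.5.** *Let $P$ be uniform on $[a,b]$, let $f_\infty$ minimize (1) over $\mathcal M$, and let $\hat f$ be any jointly measurable minimizer of (2). Then*

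$$E\Big[\sum_i(\hat f(\mathbf x_i)-f_\infty(\mathbf x_i))^2+\lambda\int(\hat f-f_\infty)^2d\mu\Big]\le\frac{\lambda R^2(\mathrm{df}+1)}{N+1}.$$

*Proof.* Let $T$ and $T^+$ be the unweighted residual sums of squares of $\hat f$ and $\hat f^+$ on their own augmenting sets. By (3) and (4), $\sqrt{T^+}$ is 1-Lipschitz and anchored. Lemma 2.1 and symmetry give

$$E(\sqrt{T^+}-\sqrt T)^2\le K/(N+1).$$

Each residual is 1-Lipschitz in its own response and has a zero in $[a,b]$, so $ET^+\le(N+1)K$. Since $T^+-T\le2\sqrt{T^+}(\sqrt{T^+}-\sqrt T)$, the Cauchy–Schwarz inequality gives

$$ET^+\le ET+2K\le ET+R^2.\tag{6}$$

Now fix everything except $y=\tilde y_{N+1}$. Put $u=\hat f(\tilde{\mathbf x}_{N+1})$ and $\delta(y)=\hat f^+(\tilde{\mathbf x}_{N+1})-u$. The function $\delta$ is Lipschitz and nondecreasing, with $\delta(u)=0$. Moreover,

$$(y-u)^2-(y-u-\delta(y))^2\le2(y-u)\delta(y).$$

To the right of $u$,

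$$\int_u^b2(y-u)\delta(y)\,dy=\int_u^b\delta'(t)\{(b-u)^2-(t-u)^2\}\,dt\le R^2\int_u^b\delta'(t)\,dt,$$

and the same bound holds to the left. Averaging, and using symmetry and (6),

$$E(\tilde y_{N+1}-\hat f(\tilde{\mathbf x}_{N+1}))^2\le\frac{ET^++R^2\mathrm{df}}{N+1}\le\frac{ET}N+\frac{R^2(\mathrm{df}+1)}{N+1}.$$

Hence $E\Psi(\hat f)\le EL(\hat f)+\lambda R^2(\mathrm{df}+1)/(N+1)$. Also $EL(\hat f)\le EL(f_\infty)=\Psi(f_\infty)$. Finally, optimality of $f_\infty$ over a convex set shows that the bracket in the theorem is at most $\Psi(\hat f)-\Psi(f_\infty)$. $\square$

**Remark 4:** Bounds of order dimension$/N$ are known from stability arguments for exp-concave losses (Koren and Levy, 2015). Uniform responses allow the degrees of freedom to replace the dimension, with no condition on $\mu$.

## 5. Conclusion

The noise in simulated responses has no effect on the exact prediction penalty, but it determines the worst-case reproducibility of the Monte Carlo fit. Responses spread uniformly over the range of the model are asymptotically optimal, giving variance at most $\lambda R^2/(\pi^2N)$ for every convex model with that range. Removing the noise changes the worst-case number of points needed for variance $v$ from order $1/v$ to order $1/v^2$.

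These are worst-case statements, and noiseless responses remain preferable for a fixed smooth model with large $N$. We have not found the exactly optimal distribution for an off-center mean, nor conditions under which comparable guarantees hold for trees and other nonconvex learners.

## Appendix A: The Lower Bound in Theorem 4.1

If $P$ has a gap, then $NV_N(P)\to\infty$ by Proposition 3.1, and the upper bound forces $K(P)=\infty$. So assume there is no gap. By translation and reflection, it suffices to take $a=0$ and prove

$$\liminf NV_N(P)\ge\lambda K_0/4\qquad\text{for every }0\le K_0<K^+.$$

Let $y^*\in[b,\infty]$ be the supremum of the support of $P$. Every nonempty open subinterval of $(0,y^*)$ has positive mass. We construct a problem whose fit behaves like a linear combination of order statistics, with a nearly extremal function for (5) as its influence function.

**Step 1: A piecewise linear test function.** Choose a Lipschitz $\psi$, vanishing on $(-\infty,0]$, that violates (5) with constant $K_0$. We may take it to be constant on $[y^*,\infty)$. Let $\phi$ be a bounded version of $\psi'$ that vanishes on $\mathcal Z$ and outside $(0,y^*)$. Then $\int\psi^2dP>K_0\int\phi^2dP$.

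Approximate $\phi$, almost everywhere for both $P$ and Lebesgue measure, by uniformly bounded left-continuous step functions with compact support in $(0,y^*)$. Because $P$ has a finite second moment, dominated convergence preserves the strict inequality. We may therefore assume

$$\phi(y)=\sum_{k=1}^Jc_k1\{y>t_k\},\qquad\psi(y)=\sum_{k=1}^Jc_k(y-t_k)_+,\qquad t_k\in(0,y^*),$$

and that $U=\int\psi^2dP$ and $D=\int\phi^2dP$ satisfy $U>K_0D$. Since $\phi$ is nonzero on a subinterval of $(0,y^*)$, we have $D>0$.

**Step 2: The problem.** Use the feature space of Section 3, with $A_+=[0,\frac12]$ and $A_-=(\frac12,1]$. Let $B_k=\lfloor NP((t_k,\infty))/2\rfloor$. Let $G_k^\pm$ be the set of finitely supported functions $A_\pm\to[0,1]$ whose values sum to at most $B_k$.

Fix $M>0$ and put $h=M\max_k|c_k|$. For $|\theta|\le M$ define

$$\alpha_k^\pm(\theta)=(h\pm c_k\theta)/\sqrt N\ge0.$$

Let $\mathcal M_\theta$ consist of the functions satisfying

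$$f(\mathbf x_1)=\sqrt{wD}\,(M+\theta),\qquad f|_{A_\pm}\in\sum_k\alpha_k^\pm(\theta)\,G_k^\pm.$$

Take $\mathcal M=\bigcup_{|\theta|\le M}\mathcal M_\theta$ and $y_1=\sqrt{wD}\,M$.

The coefficients are affine in $\theta$, and $\alpha G+\alpha'G=(\alpha+\alpha')G$ for convex $G$ and $\alpha,\alpha'\ge0$. Hence $\mathcal M$ is convex. Its finite restrictions are compact, and its values lie in $[0,R]$ for large $N$.

**Step 3: Minimizing over one half.** Fix a sign and suppress it. In this step, sums and vectors run over the augmenting points in that half. Let $Q(\theta)$ be the minimum of $\|\mathbf g\|^2-2\tilde{\mathbf y}^T\mathbf g$ over $\mathbf g=\sum_k\alpha_k\mathbf g_k$ with $\mathbf g_k\in G_k$. Define

$$v_j=\sum_k\alpha_k1\{\tilde y_j>t_k\},\qquad S_k=B_kt_k+\sum_j(\tilde y_j-t_k)_+,\qquad\delta=\frac{2Jh}{\sqrt N}\ge\sum_k\alpha_k.$$

We claim that, uniformly in $|\theta|\le M$,

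$$Q(\theta)=\|\mathbf v\|^2-2\sum_k\alpha_kS_k+o_P(1).\tag{7}$$

For the lower bound, use

$$\|\mathbf g\|^2-2\tilde{\mathbf y}^T\mathbf g\ge-\|\mathbf v\|^2-2(\tilde{\mathbf y}-\mathbf v)^T\mathbf g.$$

Let $C_k$ count the responses in $(t_k,t_k+\delta]$. Since $t_k>0$ and $0\le v_j\le\delta$,

$$(\tilde{\mathbf y}-\mathbf v)^T\mathbf g_k\le B_kt_k+\sum_j(\tilde y_j-v_j-t_k)_+\le S_k-\sum_jv_j1\{\tilde y_j>t_k\}+\delta C_k.$$

Multiplying by $\alpha_k$ and summing gives

$$Q(\theta)\ge\|\mathbf v\|^2-2\sum_k\alpha_kS_k-2\delta^2\sum_kC_k.$$

The last term is $o_P(1)$, because $EC_k=o(N)$.

For the upper bound, let $\mathbf g_k$ indicate the $B_k$ largest responses, and let $\hat t_k$ be the smallest of them. Since $P$ charges every interval on either side of $t_k$, these objects exist with probability tending to one, and $\hat t_k\to t_k$ in probability. The number $n_k$ of responses above $t_k$ satisfies $n_k-B_k=O_P(\sqrt N)$. Hence

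$$|S_k-\tilde{\mathbf y}^T\mathbf g_k|\le|n_k-B_k|\,|\hat t_k-t_k|=o_P(\sqrt N).$$

Also, $\mathbf g$ and $\mathbf v$ have entries in $[0,\delta]$ and differ in at most $\sum_k|n_k-B_k|$ places. Thus $\|\mathbf g\|^2-\|\mathbf v\|^2=O_P(N^{-1/2})$. None of these error bounds depends on $\theta$, which proves (7).

**Step 4: The limit.** Let $s_j=\pm1$ according as $\tilde{\mathbf x}_j\in A_\pm$. These are fair signs independent of the responses, so

$$W_N=N^{-1/2}\sum_{j=1}^Ns_j\psi(\tilde y_j)\xrightarrow{d}W\sim N(0,U).$$

Add (7) over the two halves, writing "const" for random terms free of $\theta$. By the law of large numbers, the terms $\|\mathbf v\|^2$ contribute

$$\frac1N\sum_j\Big(h\sum_k1\{\tilde y_j>t_k\}+s_j\theta\phi(\tilde y_j)\Big)^2=\text{const}+D\theta^2+o_P(1).$$

The sums $\sum_k\alpha_kS_k$ contribute $\text{const}+\theta W_N$, because the multiples of $\theta B_kt_k$ cancel between the halves. The observed point contributes $D\theta^2$ to $L/w$. Therefore, uniformly in $\theta$,

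$$\min_{f\in\mathcal M_\theta}L(f)/w=\text{const}+2D\theta^2-2\theta W_N+o_P(1).$$

The minimizer $\hat\theta$ thus converges in distribution to $W/(2D)$ truncated to $[-M,M]$. It is bounded, so its variance converges as well. Finally, $N\operatorname{var}\hat f(\mathbf x_1)=\lambda D\operatorname{var}\hat\theta$. Letting $N\to\infty$ and then $M\to\infty$ gives

$$\liminf_{N\to\infty}NV_N(P)\ge\lambda D\cdot\frac{U}{4D^2}>\frac{\lambda K_0}4.\qquad\square$$
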